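# Critical learning coefficient of online linear discriminant analysis in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hiraoka et al. observed that their online linear discriminant analysis tolerates larger learning coefficients $\eta$ near $\alpha=1$ and converges slowly for $\alpha\le0$. They left the reason open. We explain both observations in large dimension $N$, for the unregularized algorithm and Gaussian classes with known means and a common well-conditioned covariance.

For a bounded number of classes with an eigenvalue gap, staying near the solution requires $\eta=O(1/N)$ when $\alpha\le0$. A suitable $\alpha$ near 1 permits $\eta$ of nearly the order $N^{-1/2}$.

For two classes the thresholds are sharp. For fixed $\alpha\le0$ the critical coefficient has order $1/N$ and is given in closed form. For $\alpha\in(0,1)$ bounded away from 0, the stationary state is stable up to $(1+(1-\alpha)N)^{-1/2}$, within logarithmic factors. From a small random start, a suitable $\alpha$ near 1 reaches any fixed accuracy in $O(N)$ steps. Every subcritical coefficient with fixed $\alpha\le0$ needs at least order $N\log N$ steps.

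## I. Introduction

Online linear discriminant analysis (OLDA) updates a discrimination matrix after each sample without forming any $N\times N$ matrix. It is intended for high-dimensional data, so it matters how its learning coefficient must scale with $N$.

Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa [1] introduced a family of OLDA algorithms indexed by $\alpha$. The member $\alpha=0$ extends Oja's rule [2]. Their fixed-point analysis favors $\alpha=0$, but their experiments favor $\alpha$ near 1. They asked why, and suggested that the variances of the two cubic terms in the update should be compared.

The mean dynamics cannot answer this question, because $\eta$ only changes its time scale. The small-coefficient analysis of the rule $\alpha=0$ for commuting matrices [3] has the same limitation.

Critical coefficients are well understood for least squares, where the high-dimensional threshold is $2/\mathrm{Tr}\,W$ [4][5][6]. Deterministic limits of nonlinear stochastic gradient methods are known for coefficients of order $1/N$ [7][8]. Our reduction to scalar variables follows the idea of these limits. However, we need estimates for coefficients much larger than $1/N$ and for $\alpha$ tending to 1.

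We first show that the variance comparison suggested in [1] is correct. For two classes we then find a second mechanism. When $0<\alpha<1$, the algorithm lowers its own effective step until that step is below the least-squares threshold. As a result, the order of the critical coefficient jumps at $\alpha=0$.

## II. Algorithm and stationary states

We study the update

$$A^+=A+\eta\left[BA-\alpha BA\,\boldsymbol z\boldsymbol z^T-(1-\alpha)\,\boldsymbol w\boldsymbol z^TJ_B\right],\qquad \boldsymbol z=A^T\boldsymbol w,\quad J_B=A^TBA. \tag{1}$$

Here $A$ is $N\times L$, $B$ is the between-class covariance, and the within-class deviations $\boldsymbol w(t)$ are independent $\mathcal N(0,W)$ vectors. This is equation (12) of [1] without regularization and with the means held at their true values.

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the generalized eigenvalues of $(B,W)$. For a fixed $K\ge2$ we assume

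$$K^{-1}I\preceq W\preceq KI,\qquad \|B\|\le K,\qquad \operatorname{rank}B\le K,\qquad \lambda_L-\lambda_{L+1}\ge K^{-1}.$$

The matrices $B$ and $W$ need not commute. Let $A_*$ consist of the first $L$ $W$-orthonormal eigenvectors. We write $d(A)$ for the Frobenius distance from $A$ to $\mathcal S=\{A_*O:O^TO=I\}$.

Throughout, $N$ is large and "w.h.p." means with probability tending to 1. Positive constants $c,C$ depend only on $K$, except in Theorems 2 and 4(b), where they may also depend on the fixed parameters. The sign $\asymp$ hides constants, and $\lesssim$ hides a factor $(\log N)^C$.

**Two classes.** Here $L=1$, $A=\boldsymbol a$ and $B=\boldsymbol v\boldsymbol v^T$. Rescaling $\eta$, we may take $|\boldsymbol v|=1$. Put

$$\lambda=\boldsymbol v^TW^{-1}\boldsymbol v,\qquad \tau=\mathrm{Tr}\,W-\boldsymbol v^TW\boldsymbol v\asymp N,\qquad \theta=\tfrac12\eta(1-\alpha)\lambda\tau,$$

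$$y=\boldsymbol v^T\boldsymbol a/\sqrt\lambda,\qquad j=y^2,\qquad \omega=\boldsymbol a^TW\boldsymbol a .$$

The solution $\boldsymbol a_*=W^{-1}\boldsymbol v/\sqrt\lambda$ has $j=\omega=1$. The *efficiency* $j/\omega$ is the Fisher ratio of $\boldsymbol a$ divided by the optimal ratio.

For $\alpha<1$, let $e$ be the largest root in $(0,1)$, if one exists, of

$$\theta=(1-e)\left(1-\alpha+\frac\alpha e\right). \tag{2}$$

The *stationary state* is $\omega_*=1/(\alpha+(1-\alpha)e)$, $j_*=e\omega_*$. Its efficiency is $e$.

For $0<\alpha<1$, equation (2) has exactly one root in $(0,1)$ for every $\theta>0$. For $\alpha\le0$ it has a root when $\theta<\theta_c$ and none when $\theta>\theta_c$, where

$$\theta_c=\left(\sqrt{1-\alpha}-\sqrt{-\alpha}\right)^2\le1 .$$

We use two kinds of initial values, both independent of the data.

- The *stationary start* is $\sqrt{j_*}\,\boldsymbol a_*+\boldsymbol\xi$. Here $\boldsymbol\xi$ is a centered isotropic Gaussian vector in $\boldsymbol v^\perp$, with variance $(\omega_*-j_*)/\tau$ per coordinate.
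- A *small start* satisfies $|\boldsymbol a(0)|\to0$ and $|y(0)|\ge N^{-K}$.

The stationary state is called *stable* if, from the stationary start, w.h.p.

$$\max_{t\le N^K}\left(|j/j_*-1|+|\omega/\omega_*-1|\right)=o(1).$$

## III. Main theorems

The first theorem allows several classes and features.

**Theorem 1** *Let $A(0)\in\mathcal S$ and $h=\eta(1-\alpha)$.*

*(a) For every $\alpha\ne1$ and $\eta>0$, the first time at which $d^2>c\min(1,|h|N)$ has expectation at most $C(1+1/|h|)$.*

*(b) Suppose that $1-c\le\alpha<1$ and*

$$\sigma^2:=\eta\left[(1-\alpha)N+\frac1{1-\alpha}\right]\le(\log N)^{-C}.$$

*Then w.h.p. $d^2\lesssim\sigma^2$ for all $t\le N^K$.*

The remaining theorems concern two classes.

**Theorem 2** *Fix $\alpha\le0$.*

*(a) For fixed $0<\theta<\theta_c$, the stationary state is stable.*

*(b) For fixed $\theta>\theta_c$ and a small start, $\omega$ w.h.p. exceeds any given constant within $N\log^2N$ steps.*

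*(c) For $0<\theta\le1$ and a small start, w.h.p. $|\boldsymbol a(t)|=o(1)$ for all $t\le\frac14\lambda\tau\log(1/|y(0)|)$.*

**Theorem 3** *Let $K^{-1}\le\alpha<1$, where $\alpha$ may depend on $N$. Put $\eta_*=(1+(1-\alpha)N)^{-1/2}$.*

*(a) If $\eta\le\eta_*(\log N)^{-C}$, the stationary state is stable. If also $\theta\ge K^{-1}$, $T\le N^K$ and $Te/N\to\infty$, then from the stationary start the efficiency of $\sum_{t<T}j(t)\boldsymbol a(t)$ tends to 1 in probability.*

*(b) If $\eta_*(\log N)^C\le\eta\le(\log N)^{-C}$, then from the stationary start, w.h.p. $j/j_*$ or $\omega/\omega_*$ leaves $[3/4,5/4]$ within $CN$ steps.*

**Theorem 4** *Take a small start and fix $\theta>0$.*

*(a) Suppose that $\theta\le c$, $0\le\alpha<1$ and $\eta\le(\log N)^{-C}$, where $\alpha$ may depend on $N$. There is $C_\theta$, depending only on $K$ and $\theta$, such that w.h.p. $d^2\le C\theta$ whenever*

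$$C\eta^{-1}\log N+C_\theta N\le t\le N^K .$$

*(b) Fix $0<\alpha<1$, and let $\theta$ be sufficiently large in terms of $\alpha$ and $K$. For every $\varepsilon_0>0$, the algorithm w.h.p. reaches a state with $j\le\varepsilon_0$ and $\omega\ge2/\alpha$ within $N\log^2N$ steps.*

Theorem 1 confirms the suggestion of [1]. The two cubic terms have variances of orders $(1-\alpha)^2N$ and $\alpha^2$, while the slowest restoring rate has order $1-\alpha$. The choice $\alpha=1-N^{-1/2}$ balances them and gains almost a factor $\sqrt N$ in $\eta$ over every $\alpha\le0$.

Theorems 2 and 3 show that variance is only part of the explanation. For two classes, every fixed $\alpha\in(0,1)$ already changes the order of the stability threshold.

Theorem 4(a), with Theorem 2(c), gives the difference in speed. Theorem 4(b) shows that a small start does not always avoid the spurious solutions of [1].

## IV. Derived choice of parameters

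The two-class thresholds are as follows.

| Parameter | Stability threshold for $\eta$ |
|---|---|
| fixed $\alpha\le0$ | $\dfrac{2(\sqrt{1-\alpha}-\sqrt{-\alpha})^2}{(1-\alpha)\lambda\tau}$ |
| fixed $0<\alpha<1$ | $N^{-1/2}$, up to logarithms |
| $1-\alpha=N^{-\beta}$, $0<\beta<1$ | $N^{-(1-\beta)/2}$, up to logarithms |
| $0<1-\alpha\le1/N$ | at least $(\log N)^{-C}$ |

Within the stable range, (2) gives the coefficient that yields stationary efficiency $e$:

$$\eta=\frac{2(1-e)}{\lambda\tau}\left(1+\frac{\alpha}{(1-\alpha)e}\right).$$

Thus each curve of equal performance rises like $1/(1-\alpha)$ near $\alpha=1$. The covariance enters only through $\lambda\tau$.

To obtain fast learning, first choose a small $\theta$ according to the desired accuracy. Then take, for example, $\alpha=1-N^{-1/2}$. Theorem 4(a) gives a learning time $O(N)$. A small start in a random direction has $|y(0)|=O(N^{-1/2})$, so Theorem 2(c) gives a time $\Omega(N\log N)$ for every subcritical coefficient with fixed $\alpha\le0$.

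The endpoint $\alpha=1$ itself should be avoided. There the component of $\boldsymbol a$ in $\boldsymbol v^\perp$ never changes.

## V. Discussion

For two classes, the last term of (1) is a least-squares update with step $2\theta j/\tau$. It is stable when $\theta j<1$. Meanwhile the component along $\boldsymbol v$ adjusts toward $\alpha\omega+(1-\alpha)j=1$.

When noise increases $\omega$, this relation raises $j$ if $\alpha<0$, leaves it unchanged if $\alpha=0$, and lowers it if $0<\alpha<1$. In the last case the stationary step is $2(1-e)/\tau$, which is below the threshold for every $\theta$. A similar feedback keeps deterministic gradient descent near its stability boundary [9].

Stability alone does not make the last iterate accurate, since $e\approx\alpha/\theta$ for large $\theta$. Accuracy then requires either averaging or an $\alpha$ closer to 1.

For several features our result is local, and we have not determined the sharp threshold. Running estimates of the means, regularization and ill-conditioned $W$ are also not covered.

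## VI. Conclusion

In the Gaussian model of Section II, the advantage of $\alpha$ near 1 comes from the reduced variance of the update. For two classes, positive $\alpha$ also regulates the effective step. These effects raise the two-class stability threshold from order $1/N$ to $(1+(1-\alpha)N)^{-1/2}$, up to logarithms. They also reduce the learning time from a small random start from order $N\log N$ to order $N$.

## Appendix: Proofs of theorems

Write $\ell=\log N$, $\Delta x=x^+-x$, and $\mathbb E_t$ for expectation given the past. All stopping times are capped at $N^K$, except in the proof of Theorem 1(a). Bounds up to a stopping time include that time. Once a bound is known w.h.p., its failure is added to the stopping rule.

We use Gaussian hypercontractivity [11]: a polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$. For bounded $k$, it follows that $|f|\le\ell^C\|f\|_2$ except with probability $\exp(-\ell^2)$.

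The first lemma is a drift estimate of the kind in [10].

**Lemma 1** *Let $V\ge0$ be adapted, with $V(0)\le\sigma^2$. Suppose that w.h.p., before a stopping time,*

$$V^+\le(1-\kappa)V+\kappa\sigma^2+\langle q,n\rangle+C|n|^2 .$$

*Here $\kappa\in[0,1]$ and $q$ are determined by the past, and $|q|^2\le C(V+\sigma^2)$. The vector $n$ is a polynomial of bounded degree in the new sample, with $\mathbb E_tn=0$ and $\mathbb E_t|n|^2\le\kappa\sigma^2$. Then w.h.p. $V\lesssim\sigma^2$ up to the stopping time.*

Proof: Take $\sigma=1$. The centered polynomial $m=\langle q,n\rangle+C(|n|^2-\mathbb E_t|n|^2)$ has conditional variance at most $C\kappa(V+1)$. Replace it by zero when $|m|>\ell^C\sqrt{\kappa(V+1)}$. This happens with probability at most $\exp(-\ell^2)$ and changes its mean by at most $C\exp(-\ell^2/2)\sqrt{V+1}$.

Let $Q$ be a sufficiently large power of $\ell$, and stop also when $V>Q\ell^2$. Put $\Psi=\exp(V/Q)$, and set $\Psi=0$ once a truncation occurs or the assumed inequality fails. Hoeffding's lemma gives

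$$\mathbb E_t\Psi^+\le\Psi\exp\!\left(\kappa(C-V/2)/Q+N^{-K}\right)\le\exp(N^{-K})(\Psi+C).$$

Hence $\mathbb E\Psi\le CN^K$ at the stopping time. Markov's inequality finishes the proof. ■

In particular, suppose that $Z^+=SZ+D+n$, where $S,D$ are determined by the past, $\|S\|\le1-\kappa$, $|D|\le\kappa\sigma$, and $n$ is as above. Subtract the homogeneous solution and apply Lemma 1 to the squared norm. This gives, w.h.p.,

$$|Z|\le|Z(0)|+\ell^C\sigma. \tag{3}$$

**Proof of theorem 1:** (a) Let $P_0$ project orthogonally onto the complement of the ranges of $B$ and $A_*$. Put $\Xi=P_0A$. Then

$$|\Xi|\le d,\qquad \Delta\Xi=-hP_0\boldsymbol w\boldsymbol z^TJ_B .$$

The columns of $WA_*$ lie in the range of $B$. For small $d$ we therefore have $|\mathbb E_t\Delta\Xi|\le C|h|d$ and $\mathbb E_t|\Delta\Xi|^2\asymp h^2N$. Before the stated exit time, it follows that $\mathbb E_t\Delta|\Xi|^2\ge c'h^2N$.

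Let $T$ be this exit time, capped at an arbitrary integer. The expected square of the last increment is at most

$$\Big(\mathbb E\sum_{t<T}|\Delta\Xi|^4\Big)^{1/2}\le Ch^2N\sqrt{\mathbb ET}.$$

Thus $\mathbb ET\le C/|h|+C\sqrt{\mathbb ET}$, which proves (a).

(b) Write $J=J_B$, $E=A^TWA-I$ and $\Gamma=BA-WAJ$. The mean increment is

$$\bar\Delta=-\eta\alpha BAE+h\Gamma,$$

and the centered increment has second moment at most $C(\eta^2+h^2N)=Ch\sigma^2$.

For symmetric $S$, let

$$\mathcal L_AS=E'(A)[BAS]=A^TWBA\,S+S\,A^TBWA .$$

On $\mathcal S$ we have $JA^TWBA=A^TB^2A\succeq cI$. Hence, for small $d$,

$$\mathrm{Tr}[(\mathcal L_AS)JSJ]\ge c|S|^2. \tag{4}$$

In particular, $\mathcal L_A$ has a bounded inverse. Define

$$\Phi(A)=A-BA\,\mathcal L_A^{-1}E .$$

Differentiation gives $\Phi'(A)[BAE]=O(|E|^2)$.

Let $A_\perp$ contain the remaining $W$-orthonormal eigenvectors, and let $\Lambda,\Lambda_\perp$ be the two diagonal eigenvalue matrices. Put

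$$D=A_\perp^TWA,\qquad U(A)=\mathrm{Tr}[D^TDJ^2-D^T\Lambda_\perp DJ],\qquad V=\mathrm{Tr}[(EJ)^2]+U(\Phi(A)).$$

The function $V$ is invariant under $A\mapsto AO$, and its first two derivatives are bounded uniformly in $N$ near $\mathcal S$. The gap gives $U\asymp|D|^2$. Since $\Phi(A)-A=O(|E|)$, we obtain $V\asymp|E|^2+|D|^2\asymp d^2$. By (4), $V'[-BAE]\le-c|E|^2$ for small $d$.

Next we estimate $V'[\Gamma]$. By invariance, assume $|A-A_*|=d$. Then

$$\Gamma=WA_\perp Y+O(|E|+d^2),\qquad Y=\Lambda_\perp D-D\Lambda .$$

The matrix $Z=\Phi'(A_*)[WA_\perp Y]$ equals $WA_\perp Y-BA_*S$ for a symmetric $S$, and $A_*^TWZ$ is skew-symmetric. Consequently

$$\langle BA_*S,Z\Lambda\rangle=\mathrm{Tr}[\Lambda S\Lambda\,A_*^TWZ]=0.$$

Also $A_\perp^TZ=Y$, so $|Z|\ge c|D|$. Up to an error $O(d|E|+d^3)$, we thus have

$$V'[\Gamma]=-2\langle WA_\perp Y,Z\Lambda\rangle=-2\langle Z,Z\Lambda\rangle\le-c|D|^2 .$$

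When $1-\alpha$, $d$ and $\eta$ are small, these estimates yield

$$V'[\bar\Delta]+C|\bar\Delta|^2\le-c(\eta|E|^2+h|D|^2)\le-c'hV .$$

All increments are $o(1)$ w.h.p., so Taylor's formula applies until $d$ exceeds a small constant. Lemma 1 with $\kappa=c'h$ gives $d^2\lesssim\sigma^2$, and this exit does not occur. ■

From now on there are two classes and $\alpha<1$. Put $h_t=2\theta j/\tau$. Equation (1) gives

$$y^+=y(1+\eta\gamma),\qquad \gamma=1-\alpha z^2-(1-\alpha)\sqrt\lambda\,yz\,\boldsymbol v^T\boldsymbol w . \tag{5}$$

In every case considered, $\eta\le\ell^{-C}$. While $\omega$ is bounded, w.h.p. $\eta(1+\gamma^2)=o(1)$ at all steps. Thus $y$ keeps its sign, which we take to be positive.

Let $(\mu_i,\boldsymbol f_i)$ be orthonormal eigenpairs of the compression of $W$ to $\boldsymbol v^\perp$. Set

$$o_i=\boldsymbol f_i^T\boldsymbol a_*,\qquad \pi_i=\mu_io_i^2,\qquad \rho_i=\mu_i/\tau.$$

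Then $\sum\rho_i=1$ and $\Pi:=\sum\pi_i\le C$. Define

$$\Delta b_i=h_t\mu_i(y-b_i),\qquad \Delta x_i=2h_t\mu_i(\theta j\omega-x_i),\qquad r=\sum\rho_ix_i . \tag{6}$$

For a small start, take $b_i(0)=x_i(0)=0$. For the stationary start, take $b_i(0)=\sqrt{j_*}$ and $x_i(0)=x_*:=\omega_*-j_*=\theta j_*\omega_*$.

**Lemma 2** *Stop when $\omega$ exceeds a constant or $h_t$ exceeds a number $\bar h\le C/N$. W.h.p., up to this time,*

$$\omega=j+\sum\pi_i(y-b_i)^2+r+O(\zeta), \tag{7}$$

$$\mathbb E_t\gamma=1-\alpha\omega-(1-\alpha)\Big[j+y\sum\pi_i(y-b_i)+O(y\zeta)\Big]. \tag{8}$$

*Here $\zeta=\ell^C\sqrt{\bar h}$ for the stationary start, and $\zeta=\ell^C\sqrt{\bar h}+|\boldsymbol a(0)|$ for a small start.*

Proof: Put $\xi_i=\boldsymbol f_i^T\boldsymbol a-o_ib_i$, so that $\sum\xi_i^2\le C$ before the stopping time. Since $W\boldsymbol a_*=\boldsymbol v/\sqrt\lambda$, we have the exact identities

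$$\omega=j+\sum\mu_i\big(o_i(b_i-y)+\xi_i\big)^2,\qquad \sqrt\lambda\,\boldsymbol v^TW\boldsymbol a=y+\sum\pi_i(y-b_i)-\sum\mu_io_i\xi_i .$$

Set $Z_i=\mu_io_i\xi_i$ and $Z_i'=\mu_i(\xi_i^2-x_i/\tau)$. It suffices to bound $\sum Z_i$, $\sum b_iZ_i$ and $\sum Z_i'$.

By (1) and (6),

$$\xi_i^+=(1-h_t\mu_i)\xi_i-h_t\psi_i,\qquad \psi_i=\boldsymbol f_i^T(z\boldsymbol w-W\boldsymbol a).$$

The vector $\psi$ is centered, its covariance has bounded norm, and $\mathbb E_t\psi_i^2=\mu_i\omega+(\boldsymbol f_i^TW\boldsymbol a)^2$.

Let $\nu_i=1-\mu_i/K$, and choose $\varrho>1$ with $\varrho(1-K^{-2})<1$. Use the Hilbert seminorm

$$\|Z\|_*^2=\sum_{k\ge0}\varrho^{2k}\Big(\sum_i\nu_i^kZ_i\Big)^2\le C\Big(\sum_i|Z_i|\Big)^2 .$$

Multiplication by $\nu_i$ has norm at most $1/\varrho$. Hence multiplication by $1-h_t\mu_i=1-h_tK+h_tK\nu_i$ has norm at most $1-ch_t$. The same holds for $1-2h_t\mu_i$.

These are the linear parts of the recursions for $Z$ and $Z'$, respectively. The only other predictable term occurs in $Z_i'$. It is

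$$h_t^2\mu_i\big(\mu_i^2\xi_i^2+(\boldsymbol f_i^TW\boldsymbol a)^2\big),$$

whose seminorm is $O(h_t^2)$. For either sequence, the noise in the $k$-th inner sum has $L^2$ norm at most $C(1-K^{-2})^k(h_t+h_t^2N)$. So the noise has mean square seminorm $O(h_t^2)$.

The initial seminorms are $O(|\boldsymbol a(0)|)$ for a small start, and $O(\sqrt{\bar h})$ in $L^2$ for the stationary start. Therefore (3) gives $\|Z\|_*+\|Z'\|_*=O(\zeta)$.

Finally, $b_i=b(\nu_i)$ for a polynomial $b(\nu)=\sum c_k\nu^k$. By (6), its norm $[b]=\sum|c_k|\varrho^{-k}$ satisfies $[b^+]\le(1-ch_t)[b]+Ch_t$. Thus $[b]\le C$ and $|\sum b_iZ_i|\le[b]\|Z\|_*=O(\zeta)$. ■

**Proof of theorems 2(a) and 3(a):** Put

$$p=\frac\alpha{1-\alpha},\qquad P=\frac pe,\qquad \chi=\frac\eta e,\qquad h=\frac{2(1-e)}\tau\asymp\frac{\eta e}{1+p}.$$

In Theorem 2(a), $\chi\asymp1/N$. In Theorem 3, equation (2) gives $1/e\asymp1+\theta$, so

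$$\chi\asymp\eta+\eta^2(1-\alpha)N .$$

In both parts (a), $\chi$ is therefore at most a large negative power of $\ell$.

Write $j=j_*(1+u)$, $x_i=x_*(1+X_i)$ and $R=(1-e)\sum\rho_iX_i$. Let $\delta=\chi^{1/3}$. Stop when $|u|>\delta$ or $|\omega/\omega_*-1|>1/2$. Until then $h_t=h(1+u)\asymp h$ and $\zeta\lesssim e\sqrt\chi$.

Define $\beta_i(0)=0$ and $\Delta\beta_i=h_t\mu_i(u-\beta_i)$. Then $b_i/\sqrt{j_*}=1+\beta_i/2+O(\delta^2)$. With $\varepsilon=\delta^2+\ell^C\sqrt\chi$, equations (5)–(8) give

$$\omega/\omega_*=1+eu+R+O(e\varepsilon),$$

$$\Delta u=-\frac{2h_t}\lambda\Big[(1+p)u+PR+\tfrac12\sum\pi_i(u-\beta_i)+O((1+p)\varepsilon)\Big]+n, \tag{9}$$

$$\Delta X_i=2h_t\mu_i\big[(1+e)u+R-X_i+O(\delta|R|+e\varepsilon)\big]. \tag{10}$$

The error in (10) is the same for all $i$. The noise $n$ is centered, and $\mathbb E_tn^2\le C\eta^2\le Ch(1+p)\chi$.

We will prove $|u|+|R|\lesssim\varepsilon$. Since $\ell^C\varepsilon=o(\delta)$, this excludes both exits and proves stability.

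*Case $\alpha\le0$.* Let $u_m,R_m,X_m$ be the maxima of $|u|,|R|,|X_i|$ up to the stopping time. Equation (10) is an averaging recursion, and $R_m\le(1-e)X_m$. Hence

$$R_m\le\big((1-e^2)/e+C\delta\big)u_m+C\varepsilon .$$

Equation (9) is also an averaging recursion, and its accumulated noise is bounded by (3). As $|\beta_i|\le u_m$, it gives $(1+p)u_m\le|P|R_m+\ell^C\varepsilon$. Therefore

$$(1+p/e^2-C\delta)u_m\lesssim\varepsilon .$$

For $\theta<\theta_c$, the largest root of (2) satisfies $e^2>-p$. The claim follows.

*Case $\alpha\ge1/K$.* Now $P\ge p\ge c$ and $hP\asymp\eta$. Put $\|\beta\|^2=\sum\pi_i\beta_i^2$ and $\|X\|^2=(1-e)\sum\rho_iX_i^2$, so that $\|X\|^2\ge R^2$. By the *drift* of a function we mean its derivative along the mean increment, divided by $h_t$.

Consider

$$V_0=\frac\lambda4u^2+\sum\frac{\pi_i\beta_i^2}{4\mu_i}+\frac{P(1-e)}{1+e}\sum\frac{\rho_iX_i^2}{4\mu_i}.$$

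The two terms $\pm PuR$ cancel in its drift, which equals

$$-(1+p)u^2-\tfrac12\sum\pi_i(u-\beta_i)^2-\frac P{1+e}(\|X\|^2-R^2)+O\big(p\varepsilon(|u|+|R|)+\delta PR^2\big).$$

The drift of $uR$ is

$$-\frac2\lambda PR^2+O\big(|R|(p|u|+\|\beta\|+p\varepsilon)+|u|(|u|+\|X\|+\varepsilon)\big).$$

Take $V=V_0+c_0uR$ with $c_0$ a small constant. Then $V\asymp u^2+\|\beta\|^2+P\|X\|^2$. By Young's inequality and $p\le P$, its drift is at most

$$-c\,(pu^2+\|\beta\|^2+P\|X\|^2)+Cp\varepsilon^2 .$$

Terms quadratic in the mean increment carry an additional factor $O(hP)=o(1)$ and are absorbed, here and below. Lemma 1 with $\kappa=ch_t$ gives $V\lesssim p\varepsilon^2$. Thus $\|\beta\|\lesssim\sqrt p\,\varepsilon$ and $|R|\le\|X\|\lesssim\sqrt e\,\varepsilon$.

It remains to bound $u$ uniformly in $p$. The drifts of $u$ and $R$ now have the forms

$$-k_1pu-k_2PR+O(\ell^Cp\varepsilon),\qquad k_3u+O(\ell^C\sqrt e\,\varepsilon), \tag{11}$$

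with constants $k_1,k_2\asymp1$ and $k_3\asymp1-e$. If $|R|\lesssim e\varepsilon$, then (3) with $\kappa\asymp h_tp$ gives $|u|\lesssim\varepsilon$. This settles $e\ge1/2$.

For $e<1/2$, put $m=\min(p,1/e)$ and

$$H=k_3u^2+k_2PR^2+c_0m\,uR,$$

decreasing $c_0$ if necessary. Since $m^2\le P$, we have $H\asymp u^2+PR^2$. By (11), $m\le p$ and $me\le1$, its drift is at most

$$-c(pu^2+mPR^2)+\ell^Cp\varepsilon^2.$$

Lemma 1 with $\kappa=cmh_t$ gives $H\lesssim p\varepsilon^2/m$. If $m=p$, this bounds $u$ directly. If $m=1/e$, it gives $|R|\lesssim e\varepsilon$, and the preceding paragraph applies. Stability is proved.

For the average, let $\bar{\boldsymbol a}=\sum_{t<T}h_t\boldsymbol a/\sum_{t<T}h_t$ and $P_\perp=I-\boldsymbol v\boldsymbol v^T$. Here $h\asymp1/N$. Summing $P_\perp\Delta\boldsymbol a=-h_tP_\perp z\boldsymbol w$ gives, in probability,

$$|P_\perp W\bar{\boldsymbol a}|=O\big(N/T+\sqrt{N/T}\big).$$

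Thus $\bar{\boldsymbol a}=\bar y\boldsymbol a_*+O(\sqrt{N/T})$ with $\bar y\asymp\sqrt e$. Its efficiency tends to 1. ■

**Proof of theorem 3(b):** Keep the same notation. Now $\chi\ge\ell^C$, $e=\eta/\chi\to0$ and $h\asymp1/N$. Put $T=\lceil1/h\rceil$. Stop at $T$ or on leaving the stated intervals, and let all sums run before this time.

Set

$$\Theta=\eta^2/h\asymp\eta P=p\chi,\qquad F=p+P\zeta .$$

Since $P\zeta\lesssim\sqrt\Theta$, we have $F=o(\Theta)$. Equations (5)–(8) give

$$\Delta u=-\frac2\lambda h_tPR+O(hF)+n+(1+u)\eta^2\gamma^2,\qquad \Delta R=h_t\big[ku+O(|X|_\infty+F/P)\big].$$

Here $n=2\eta(1+u)(\gamma-\mathbb E_t\gamma)$ and $k=2(1-e)\sum\rho_i\mu_i$. Also $|R|\le C$ and $|\Delta R|\le Ch$.

By (6), the quantity $X_i/\mu_i+2\sum_{t'<t}h_{t'}X_i(t')$ does not depend on $i$. Hence $|X|_\infty\le C|R|+C\sum_{t'<t}h|X(t')|_\infty$. Gronwall's inequality yields $\sum h|X|_\infty^2\le C\sum hR^2$.

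Let $I=\mathbb E\sum hPR^2$. Summing the expected increments of $uR$ gives

$$I\le C+C(F+\Theta)\sqrt{I/P}.$$

Therefore $I\le C+C\Theta^2/P=o(\Theta)$.

Now take $H=ku^2+(2/\lambda)PR^2$. We have $\Delta u=(2+o(1))(1+u)\eta\gamma$ and $|u|\le1/4$. Thus

$$\Delta H\ge k\eta^2\gamma^2+2kun-Ch(F+P|X|_\infty^2).$$

Moreover $\mathbb E_t\gamma^2\ge c$, because $\alpha\ge1/K$, $\omega\asymp1$ and $y=o(1)$.

On the event that no exit occurs before $T$,

$$\frac1T\sum_{t<T}H(t)=\sum_{t<T}\Big(1-\frac{t+1}T\Big)\Delta H(t).$$

The left side is $o(\Theta)$ in probability by the bound on $I$. On the right, the stopped martingales formed from $un$ and $\eta^2(\gamma^2-\mathbb E_t\gamma^2)$ have $L^2$ norms $o(\Theta)$. So the right side is at least $c\Theta-o(\Theta)$ in probability. The event therefore has probability tending to zero. ■

**Lemma 3** *Take a small start, with $\theta$ and $|\alpha|$ bounded, and stop when $\omega$ exceeds a constant. The following hold w.h.p.*

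*(i) There is $c_1>0$ such that, until $j$ first exceeds $c_1$,*

$$\omega\le C\max_{t'\le t}j(t')+o(1),\qquad \tfrac12\eta t-o(1)\le\log\frac{y(t)}{y(0)}\le\tfrac32\eta t+o(1).$$

*In particular, this initial phase lasts at most $C\eta^{-1}\log N$ steps.*

*(ii) There is a process $\tilde\jmath=j+o(1)$ satisfying*

$$\Delta\tilde\jmath=2\eta j\,\big(\mathbb E_t\gamma+o(1)\big). \tag{12}$$

Proof: The bound on $\omega$ follows from (6) and (7). For small $c_1$, it gives $2/3\le\mathbb E_t\gamma\le4/3$. Take logarithms in (5). Over $C\eta^{-1}\log N$ steps, the martingale part has variance $O(\eta\log N)=o(1)$. Doob's inequality proves (i).

For (ii), let $n(0)=0$ and $n^+=(1-\eta j)n+2\eta j(\gamma-\mathbb E_t\gamma)$. By (3), $|n|\lesssim\sqrt\eta$. Take $\tilde\jmath=j-n$. ■

**Proof of theorem 2(c):** Here $\eta\le2/(\lambda\tau)$. During the stated period, Lemma 3(i) gives $y\le(1+o(1))y(0)^{1/4}=o(1)$. Hence $\omega=o(1)$. ■

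**Proof of theorem 4(a):** Stop if $\omega>2(1+\Pi)$. Then $r\le C\theta$, and (7), (8) and (12) give

$$\Delta\tilde\jmath=2\eta j\,(G+O(\theta)),\qquad G=1-j-\alpha\sum\pi_i(y-b_i)^2-(1-\alpha)y\sum\pi_i(y-b_i).$$

Both $G$ and $\tilde\jmath$ change by $o(1)$ in one step.

Let $Y^2$ be the running maximum of $\tilde\jmath$. Then $0\le b_i\le Y+o(1)$. At a new maximum, $-C\theta\le G\le1-Y^2+o(1)$. Thus $Y^2\le1+C\theta$, and (7) shows that the stop does not occur when $\theta$ is small.

After the initial phase, $Y\ge c$. We claim that from then on

$$y\ge Y-C\theta. \tag{13}$$

Let $\delta=C'\theta$ with $C'$ large. Suppose that $\sqrt{\tilde\jmath}$ first falls to $Y-\delta$ at time $t_1$. Let $t_0$ be the last time of a new maximum before $t_1$. Between these times, $y$ lies in $[Y-\delta,Y]$ up to $o(1)$. By (6),

$$-\delta-o(1)\le y(t_1)-b_i(t_1)\le Y-b_i(t_0)+o(1).$$

Consequently

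$$G(t_1)\ge G(t_0)+2\delta Y-(1+\Pi)\delta^2-o(1)\ge c\delta-C\theta .$$

For large $C'$ and small $\theta$, this makes the step into $t_1$ an increase. This contradiction proves (13).

Now $j\ge c$, so $h_t\asymp\theta/N$ and $\eta j\ge ch_t$. Divide time into windows of length $C_\theta'N$, with $C_\theta'$ large. In the second half of a window, (6) and (13) give $b_i\ge Y_{\rm start}-C\theta$.

If $Y$ grows by less than $\theta$ in that window, then $|y-b_i|\le C\theta$ and $G\ge1-Y^2-C\theta$ throughout its second half. Since $\tilde\jmath$ is bounded, this forces $Y^2\ge1-C\theta$.

Hence $Y=1+O(\theta)$ after $O(1/\theta)$ windows. One window later, $y$ and all $b_i$ equal $1+O(\theta)$, and they remain so. By (7),

$$(\boldsymbol a-\boldsymbol a_*)^TW(\boldsymbol a-\boldsymbol a_*)=\omega-2y+1=O(\theta).\qquad ■$$

**Proof of theorems 2(b) and 4(b):** Here $\alpha$ and $\theta$ are fixed. Use $s=\sum_{t'<t}h_{t'}$ as time. While $\omega$ is bounded, (12) makes $\tilde\jmath$ uniformly Lipschitz in $s$.

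Suppose that a conclusion fails with probability bounded away from zero along a sequence of $N$. Choose failing sample paths on which Lemmas 2 and 3 hold. Along a subsequence, $\lambda$ converges, the measures $\sum\pi_i\delta_{\mu_i}$ and $\sum\rho_i\delta_{\mu_i}$ converge weakly to measures $\pi,\rho$ on $[1/K,K]$, and $j$ converges locally uniformly. By (6)–(8) and (12), the limit has zero initial data and solves

$$j'=\frac2{(1-\alpha)\lambda}\Big[1-\alpha\omega-(1-\alpha)\Big(j+y\!\int(y-b_\mu)\,d\pi\Big)\Big],\qquad y=\sqrt j,$$

$$b_\mu'=\mu(y-b_\mu),\qquad x_\mu'=2\mu(\theta j\omega-x_\mu), \tag{14}$$

$$\omega=j+\int(y-b_\mu)^2d\pi+r,\qquad r=\int x_\mu\,d\rho .$$

The initial phase takes $O(N\log N)$ steps. Afterward, while $j$ is bounded below, each unit of $s$ takes $O(N)$ steps.

*Theorem 2(b).* On the failing paths $\omega$ stays bounded for $N\log^2N$ steps. Since $\alpha\le0$, we have $\mathbb E_t\gamma\ge1-C\sqrt j$. By (12), $j$ stays bounded below after the initial phase. The limit is therefore a bounded solution of (14) on $[0,\infty)$.

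Let $\underline j$ and $\underline\omega$ be the lower limits as $s\to\infty$. Choose times tending to infinity along which $j\to\underline j$ and $j'\to0$. Since $\liminf b_\mu\ge\sqrt{\underline j}$ uniformly in $\mu$, equation (14) gives

$$1-\alpha\underline\omega-(1-\alpha)\underline j\le0,\qquad \underline\omega\ge\underline j+\theta\underline j\,\underline\omega .$$

Thus $\theta\underline j<1$, and the function

$$\phi(j)=1-\frac{\alpha j}{1-\theta j}-(1-\alpha)j$$

satisfies $\phi(0)=1$ and $\phi(\underline j)\le0$. At a zero of $\phi$ in $(0,\underline j]$, the number $e=1-\theta j\in(0,1)$ solves (2). This contradicts $\theta>\theta_c$.

*Theorem 4(b).* We may decrease $\varepsilon_0$ freely. Follow the paths until, after the initial phase, $j$ falls to $\varepsilon_0$.

In (14), put $\varepsilon=\theta^{-1/2}$, $s=\varepsilon\sigma$ and $j=\varepsilon J$, and consider $\sigma\le\varepsilon^{-1/4}$. In this paragraph and the next two, constants are independent of $\theta$, and $o(1)$ refers to $\theta\to\infty$.

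At a running maximum of $j$ we have $j'\le C$. Hence $j,b_\mu^2\le C\varepsilon\sigma$, and

$$\frac{dJ}{d\sigma}=\frac{2(1-\alpha r)}{(1-\alpha)\lambda}+o(1),\qquad r+\varepsilon J\le\omega\le r+C\varepsilon\sigma .$$

Solving for $x_\mu$ gives $r=(1+o(1))\tilde r$, where

$$\tilde r(\sigma)=\Big(2\int\mu\,d\rho\Big)\int_0^\sigma J\omega\,d\sigma'$$

is nondecreasing. For each fixed $\theta$, Gronwall's inequality bounds $\omega$ on this interval, so the stopping level for $\omega$ can be chosen above that bound.

While $\tilde r\le1/(2\alpha)$, we have $J\asymp\sigma$ and $d\tilde r/d\sigma\asymp\sigma(\tilde r+\varepsilon\sigma)$. Thus $\tilde r$ reaches $1/(2\alpha)$ at a time $\sigma_1\asymp\sqrt{\log(1/\varepsilon)}$. While $\tilde r\le3/\alpha$, we have $dJ/d\sigma\ge-C$. So $\tilde r$ reaches $3/\alpha$ within one further unit of time, with $J\ge c\sigma_1$ until then. From that point on, $r\ge5/(2\alpha)$ and $dJ/d\sigma\le-c$.

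It follows that $j$ falls to $\varepsilon_0$ before time $C\sigma_1<\varepsilon^{-1/4}$, and that $\omega\ge5/(2\alpha)$ in the limit at that time. This contradicts the choice of failing paths. ■
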